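# Trading States for Precision in Diagonal Multiset Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted multiset automaton can be approximated by one with complex diagonal transition matrices, but the approximation may need extra states, and its weights may diverge as the error $\epsilon$ goes to zero. We ask how much of the second cost can be paid with the first. For $d$-state automata over two symbols and any number $\Delta$ of extra states, we determine the worst-case exponent $\gamma$ of the weight growth $\epsilon^{-\gamma}$ up to an additive constant. It follows an explicit convex polygon, and is asymptotic to $d/\Delta$ for $\sqrt d\ll\Delta\ll d$. The upper bound rests on a sharp extension of Lech's inequality in two variables to any number of generators. We also find the exact exponent for one symbol, and its order for any fixed alphabet once the number of states is a large enough multiple of $d$.

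## 1 Introduction

DeBenedetto and Chiang (2020) represent a multiset by the forward weights of an automaton whose transition matrices commute. For training, they take these matrices to be complex and diagonal. They justify this by showing that, after adding states, any multiset automaton becomes approximately simultaneously diagonalizable (O'Meara and Vinsonhaler, 2006).

Their examples reveal a second cost. The automaton accepting $\{\mathtt b\}$ becomes one with transition weights $\pm\delta$ and initial weights $\pm1/(2\delta)$, and the error is $\delta^2$. The answer is a small difference of large numbers. When error $\epsilon$ requires weights of size $\epsilon^{-\gamma}$, absorbing the cancellation takes about $(1+\gamma)\log_2(1/\epsilon)$ bits of precision. How many states must be added to bring $\gamma$ down to a given level?

The closest earlier work keeps the dimension fixed. Proving a conjecture of Davies (2007), Banks et al. (2021) showed that a single matrix can be diagonalized to error $\epsilon$ with condition number $O(1/\epsilon)$. They also showed that a $d\times d$ Jordan block requires $\Omega(\epsilon^{-(d-1)/d})$. Two commuting matrices are always approximately simultaneously diagonalizable (Motzkin and Taussky, 1955), and Ganesh et al. (2026) made this constructive, with degeneration order $O(d^3)$. So over two symbols, extra states are never needed for an approximation to exist. We show that they nevertheless control its precision.

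- With $N$ states in all, the worst-case exponent over one symbol is exactly $(d-1)/N$. Over a fixed alphabet of $m$ symbols, it is $\Theta(d/N)$ once $N\ge m!\,d$ (Section 3).
- Over two symbols, with $N=d+\Delta$, the worst-case exponent is within $7/2$ of
$$\max_{j\ge1}\frac{j\sqrt{2d}-\Delta}{\binom{j+1}{2}}$$
for all $d$ and $\Delta$ (Section 4). This is our main result. A bounded exponent takes $\Omega(d)$ extra states, and an exponent $1\ll\gamma\ll\sqrt d$ takes $(1+o(1))\,d/\gamma$ of them.

## 2 Definitions

We first attach an ideal to each automaton, and then define the cost of simulating it.

### 2.1 Multiset automata

A *multiset automaton* $M$ with $d$ states over $m$ symbols has a row vector $\lambda\in\mathbb C^d$ of initial weights and commuting $d\times d$ transition matrices $\mu=(\mu_1,\dots,\mu_m)$. We identify a multiset with its vector of counts $w\in\mathbb N^m$. Its *forward weights* are $\mathrm{fw}_M(w)=\lambda\mu_1^{w_1}\cdots\mu_m^{w_m}$.

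We assume that all eigenvalues have modulus less than one. Any automaton can be brought to this form by dividing its matrices by a constant $\theta$, which amounts to measuring errors relative to $\theta^{|w|}$.

Let $S=\mathbb C[x_1,\dots,x_m]$ and $\mathfrak m=(x_1,\dots,x_m)$. The linear map
$$L(h)=\lambda\,h(\mu),\qquad h\in S,$$
sends $x^w$ to $\mathrm{fw}_M(w)$. Its kernel $I$ is the *ideal of $M$*. The *colength* $\dim S/I$ is at most $d$.

Write $\mathcal O_p$ for the ring of convergent power series at $p$. The zeros $p$ of $I$ lie in the open unit polydisc, and $S/I=\bigoplus_p\mathcal O_p/I_p$. Accordingly, $L=\sum_pL_p$, where $L_p$ is a linear map on $\mathcal O_p$ that vanishes on $I_p$. We call these the *local components*.

### 2.2 Diagonal simulations

**Definition 1.** An *$\epsilon$-simulation* of $f:\mathbb N^m\to\mathbb C^d$ with $N$ states consists of points $p_1,\dots,p_N$ in the closed unit polydisc and vectors $c_1,\dots,c_N\in\mathbb C^d$ such that
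$$\Bigl\|f(w)-\sum_{i=1}^Nc_i\,p_i^w\Bigr\|\le\epsilon\qquad\text{for all }w.$$
Its *size* is $\sum_i\|c_i\|$.

This is a diagonal automaton followed by a linear layer. The point $p_i$ lists the transition weights of state $i$, and $c_i$ is its initial weight times its row of the layer. The restriction on the $p_i$ loses nothing, because each term of a bounded sum of distinct exponentials is bounded.

**Definition 2.** The *precision exponent* $\gamma_M(N)$ is the infimum of all $g>0$ such that, for all small enough $\epsilon$, $\mathrm{fw}_M$ has an $\epsilon$-simulation with $N$ states and size at most $\epsilon^{-g}$. Let $\Gamma_m(d,N)$ be the supremum of $\gamma_M(N)$ over $d$-state automata on $m$ symbols.

**Example 1.** Let $H_k$ be the deterministic automaton over two symbols whose states are the multisets with fewer than $k$ elements. Its forward weights are a one-hot encoding of these multisets, and are zero on larger ones. It has $d=k(k+1)/2$ states and ideal $\mathfrak m^k$.

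Suppose that $k=qr$, and take the points $(x,y)$ with
$$x^q=(i+1)\epsilon,\qquad y^q=(j+1)\epsilon,\qquad i,j\ge0,\quad i+j<r.$$
There are $d+k(q-1)/2$ of them. Interpolate on these points using the monomials $x^{\alpha+qi}y^{\beta+qj}$ with $\alpha,\beta<q$ and $i+j<r$, and output the coefficients of degree less than $k$.

Monomials of degree less than $k$ are reproduced exactly. Any other monomial contributes to the output only in degrees that are lower by a positive multiple of $q$, so the error is $O(\epsilon)$. The size is $O(\epsilon^{-(k-1)/q})$. Thus $k(q-1)/2$ extra states give an exponent below $k/q$.

We will see that this construction is essentially optimal, and that $H_k$ is essentially the hardest automaton over two symbols.

For lower bounds, we pass to power series. Let $D=\mathbb C[[t]]$ and $P=D[x_1,\dots,x_m]$, and extend $L$ to $P$ by $D$-linearity. Let $v$ denote the order in $t$, taking the minimum over the entries of a vector.

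**Lemma 1.** *If $\gamma_M(N)<g$ with $g$ rational, then there are positive integers $b,e$ with $b/e=g$ and a set $Z\subset D^m$ of at most $N$ points such that, for all $h\in P$,*
$$v(L(h))\ \ge\ \min\Bigl\{e,\ \min_{p\in Z}v(h(p))-b\Bigr\}.\tag{1}$$

*Proof.* Consider the tuples $(\epsilon,p_i,c_i)$ with $p_i$ in the polydisc, size at most $\epsilon^{-g}$, and error at most $\epsilon$ on those $w$ whose counts are all below $N+d$. They form a semialgebraic set. So we may choose the $p_i$ and $c_i$ to be semialgebraic functions of small $\epsilon>0$, and these have Puiseux expansions (Bochnak et al., 1998). Putting $\epsilon=t^e$ for a suitable $e$, we get $p_i\in D^m$ and $v(c_i)\ge-b$, where $b=ge$ is an integer.

The map $E(h)=L(h)-\sum_ic_ih(p_i)$ has order at least $e$ on the monomials just considered. For each $a$, multiply the characteristic polynomial of $\mu_a$ by $\prod_i(x_a-p_{ia})$. This gives a monic polynomial in $x_a$ of degree $N+d$, all of whose multiples $E$ kills. Division by these polynomials shows that $v(E(h))\ge e$ for all $h\in P$, which implies (1). ∎

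The proof uses only multisets of bounded size. So all of our bounds also hold if the error is measured up to any sufficiently large fixed size.

## 3 Adding States

We begin with unary automata (§3.1), where the answer is exact, and then give a construction for any alphabet (§3.2).

### 3.1 Unary automata

**Proposition 2.** *For $N\ge d\ge2$, we have $\Gamma_1(d,N)=(d-1)/N$.*

*Proof.* A local component of colength $d_i$ depends on $d_i$ Taylor coefficients. Estimate them by the discrete Fourier transform on $N_i\ge d_i$ equally spaced points of a circle of radius $s$ (Lyness and Moler, 1967). The error is $O(s^{N_i})$ and the size is $O(s^{-(d_i-1)})$, giving exponent $(d_i-1)/N_i$.

If there is one component, take $N_1=N$. If there are several, take
$$N_i=1+\left\lfloor\frac{(d_i-1)N}{d-1}\right\rfloor=d_i+\left\lfloor\frac{(d_i-1)(N-d+1)}{d-1}\right\rfloor.$$
Since $\sum_i(d_i-1)<d-1$, these sum to at most $N$.

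For the lower bound, take an automaton with ideal $(x^d)$ and apply Lemma 1. Number the points of $Z$ so that $v(p_1)\le v(p_2)\le\cdots$, and put
$$h_l=x^{d-1}\prod_{i\le l}(x-p_i),\qquad \sigma_l=\sum_{i\le l}v(p_i)=v(L(h_l)).$$
Then $h_l$ vanishes at the first $l$ points, and has order at least $\sigma_l+(d-1)v(p_{l+1})$ at the others. As long as $\sigma_l<e$, (1) forces $p_{l+1}$ to exist and to satisfy $(d-1)v(p_{l+1})\le b$. The first $l$ with $\sigma_l\ge e$ therefore gives $e\le Nb/(d-1)$. ∎

### 3.2 General case

With more symbols, we get our points by perturbing a matrix of functions and seeing where its rank drops. This is a standard way to deform determinantal ideals (Schaps, 1977). What we need in addition is a bound on the resulting weights.

**Proposition 3.** *Let $p$ lie in the open unit polydisc. Let $J\subset\mathcal O_p$ be an ideal of finite colength $\ell\ge1$, generated by the maximal minors of an $(r+m-1)\times r$ matrix. Let $L_p:\mathcal O_p\to\mathbb C^d$ be a linear map that vanishes on $J$. Then for every $n\ge1$ and all small $\epsilon$, the function $w\mapsto L_p(x^w)$ has an $\epsilon$-simulation with $n\ell$ states and size $O(\epsilon^{-(r+m-1)/n})$.*

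*Proof.* See Appendix A. ∎

So we look for an ideal $J\subset I_p$ with small colength, which saves states, and small $r$, which saves precision. The extreme case $r=1$ gives the following.

**Theorem 4.** *For $d\ge2$ and $N\ge m!\,d$,*
$$\frac{d-1}{N}\ \le\ \Gamma_m(d,N)\ \le\ \frac{m}{\lfloor N/(m!\,d)\rfloor}.$$

*Proof.* The lower bound follows from Proposition 2 by ignoring all but one symbol. For the upper bound, $m$ general elements of $I_p$ generate an ideal whose colength is the multiplicity of $I_p$ (Northcott and Rees, 1954). By Lech's inequality (1960), this multiplicity is at most $m!$ times the colength of $I_p$. Apply Proposition 3 to each local component, with $r=1$ and $n=\lfloor N/(m!\,d)\rfloor$, and add the simulations. ∎

## 4 Two Symbols

Over two symbols, Theorem 4 says that doubling the number of states makes the exponent at most 2. In this section, we find what smaller additions achieve.

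### 4.1 The trade-off

For $K>0$ and $\Delta\ge0$, define
$$F(K,\Delta)=\max_{j\in\{1,2,\dots\}}\frac{jK-\Delta}{\binom{j+1}2}.$$
As a function of $\Delta$, this is the convex polygon with vertices
$$\Bigl(\frac{(q-1)K}{2},\ \frac Kq\Bigr),\qquad q=1,2,3,\dots,\tag{2}$$
because the $j$th line passes through the vertices $q=j$ and $q=j+1$.

**Theorem 5.** *For all integers $d\ge1$ and $\Delta\ge0$,*
$$F(\sqrt{2d},\Delta)-\tfrac72\ \le\ \Gamma_2(d,d+\Delta)\ \le\ F(\sqrt{2d},\Delta)+3.$$

Up to the additive constant, the first $\sqrt{d/2}$ extra states cut the exponent to a half of $\sqrt{2d}$, the next $\sqrt{d/2}$ cut it to a third, and so on. The vertices lie on the hyperbola $d/(\Delta+\sqrt{d/2})$. Hence
$$\Gamma_2(d,d+\Delta)=(1+o(1))\,\frac d\Delta\qquad\text{when }\sqrt d\ll\Delta\ll d.$$
Proposition 2 and Theorem 4 cover the range where $F$ is bounded. So $\Gamma_2(d,d+\Delta)=\Theta\bigl(d/(\Delta+\sqrt d)\bigr)$ uniformly over all $d\ge2$ and $\Delta\ge0$.

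### 4.2 Counting generators

Both bounds use the Hilbert–Burch theorem (Eisenbud, 1995, Theorem 20.15), in the following form. Suppose that an ideal $J$ of a regular local ring has height two, a Cohen–Macaulay quotient, and $r+1$ generators. Then $J$ is presented by an $(r+1)\times r$ matrix, and the maximal minors of this matrix generate $J$.

For the upper bound, we must therefore approximate an ideal from inside by one with few generators. For a proper ideal $I\subset\mathbb C\{x,y\}$ of finite colength and $r\ge1$, let
$$\Delta_r(I)=\min\{\dim I/J:\ J\subset I\text{ is generated by }r+1\text{ elements}\}.$$

**Proposition 6.** *Let $I$ have colength $d$.*

*(a) If $q$ is a positive integer and $I$ contains an element of order at most $qr$, then*
$$\Delta_r(I)\le\frac{q-1}{qr+1}\,d.$$
*In particular, $\Delta_r(I)<d/r$ for every $r$.*

*(b) The sequence $\Delta_r(I)$ is nonincreasing and convex in $r$.*

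*Proof.* See Appendix B. ∎

For $r=1$, the bound $\Delta_r(I)<d/r$ is Lech's inequality in two variables. Its refinements by Huneke et al. (2017) and Ma and Smirnov (2022) bound the multiplicity, which corresponds to this case. Part (a) is an equality for $I=\mathfrak m^{qr}$, in agreement with the Hilbert function of general binary forms (Fröberg, 1985).

The lower bound has to apply to every simulation, including those whose points converge at many different rates.

**Proposition 7.** *Let $M$ be an automaton over two symbols whose ideal $I\subset\mathfrak m$ has colength $d$. Then for all $\Delta\ge0$ and $j\ge1$,*
$$\gamma_M(d+\Delta)\ \ge\ \frac{\dim(I/\mathfrak m^jI)-\Delta}{\binom{j+1}2}-3.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 5.* Let $K=\sqrt{2d}$.

For the upper bound, take any $d$-state automaton and put $\Delta_r=\sum_p\Delta_r(I_p)$. An ideal contained in the $k$th power of a maximal ideal has colength at least $k(k+1)/2$. So every $I_p$ contains an element of order at most $K$. With $r_q=\lceil K/q\rceil$, Proposition 6(a) gives
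$$\Delta_{r_q}\le\frac{(q-1)d}{K}=\frac{(q-1)K}2.$$

Write $\Delta=(q-1+\tau)K/2$, where $q\ge1$ is an integer and $0\le\tau<1$, and let
$$r=\lceil(1-\tau)r_q+\tau r_{q+1}\rceil.$$
By Proposition 6(b), $\Delta_r\le\Delta$. By (2), $r\le F(K,\Delta)+2$. So there are ideals $J_p\subset I_p$, each with $r+1$ generators, whose colengths sum to at most $d+\Delta$. The Hilbert–Burch theorem and Proposition 3 with $n=1$ give $\gamma_M(d+\Delta)\le r+1$.

For the lower bound, let $k$ be the largest integer with $k(k+1)/2\le d$. Pad $H_k$ to $d$ states by adding one-state automata with initial weight 1 and distinct nonzero pairs of transition weights. The resulting ideal has colength $d$, and
$$\dim I/\mathfrak m^jI=\dim\mathfrak m^k/\mathfrak m^{k+j}=jk+\binom{j+1}2.$$
Proposition 7 gives $\gamma_M(d+\Delta)\ge F(k,\Delta)-2$. Finally, $K<k+3/2$, and $F$ is 1-Lipschitz in its first argument. ∎

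## 5 Conclusion

Extra states make a diagonal approximation possible, and they also reduce the cancellation in it. Over two symbols, only the second role remains, and we have determined its worst case up to an additive constant in the exponent. The one-hot encoding of small multisets is essentially the hardest instance for every number of extra states up to $d$.

These results concern the limit $\epsilon\to0$ for a fixed automaton, so the constants multiplying the powers of $\epsilon$ may depend on the automaton. We have not determined the best constant in Theorem 4, or the trade-off below $m!\,d$ states when $m\ge3$.

## References

Banks, J., Kulkarni, A., Mukherjee, S., and Srivastava, N. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74, 2021. arXiv:1906.11819.

Bauer, F. L. and Fike, C. T. Norms and exclusion theorems. *Numer. Math.*, 2, 1960.

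Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Bruns, W. and Vetter, U. *Determinantal Rings*. Springer, 1988.

Davies, E. B. Approximate diagonalization. *SIAM J. Matrix Anal. Appl.*, 29, 2007.

DeBenedetto, J. and Chiang, D. Representing unordered data using complex-weighted multiset automata. In *Proc. ICML*, 2020. arXiv:2001.00610.

Eisenbud, D. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

Fröberg, R. An inequality for Hilbert series of graded algebras. *Math. Scand.*, 56, 1985.

Ganesh, S., Koiran, P., and Oliveira, R. Polynomial bounds on degeneration order from commutativity properties of tensor slices. arXiv:2608.10179, 2026.

Huneke, C., Smirnov, I., and Validashti, J. A generalization of an inequality of Lech relating multiplicity and colength. arXiv:1711.06951, 2017.

Kempf, G. and Ness, L. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, 1979.

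Lech, C. Note on multiplicities of ideals. *Ark. Mat.*, 4, 1960.

Lyness, J. N. and Moler, C. B. Numerical differentiation of analytic functions. *SIAM J. Numer. Anal.*, 4, 1967.

Ma, L. and Smirnov, I. Uniform Lech's inequality. arXiv:2203.06739, 2022.

Motzkin, T. S. and Taussky, O. Pairs of matrices with property L, II. *Trans. Amer. Math. Soc.*, 80, 1955.

Mumford, D. Stability of projective varieties. *Enseign. Math.*, 23, 1977.

Northcott, D. G. and Rees, D. Reductions of ideals in local rings. *Proc. Cambridge Philos. Soc.*, 50, 1954.

O'Meara, K. and Vinsonhaler, C. On approximately simultaneously diagonalizable matrices. *Linear Algebra Appl.*, 412, 2006.

Schaps, M. Deformations of Cohen–Macaulay schemes of codimension 2 and non-singular deformations of space curves. *Amer. J. Math.*, 99, 1977.

## A Proof of Proposition 3

We perturb the matrix along a general line, bound the interpolation weights at the resulting points, and average over roots of unity. Matrix norms here are operator norms.

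**The family.** Let $\nu=r+m-1$, and let $\Phi(z)$ be the given $\nu\times r$ matrix. For a constant matrix $C$, let $Z_C$ be the scheme defined near $p$ by the maximal minors of $\Phi(z)+C$. Let $\mathcal Z$ be the total space of pairs $(z,C)$.

The substitution $X=\Phi(z)+C$ identifies $\mathcal Z$ with an open subset of $\mathbb C^m\times\{X:\operatorname{rank}X<r\}$. The maximal minors of a generic matrix define a reduced Cohen–Macaulay scheme, here of codimension $m$ (Bruns and Vetter, 1988). So $\mathcal Z$ is reduced and Cohen–Macaulay of dimension $\nu r$. Since $p$ is isolated in $Z_0$, projection to $C$ is finite and flat near $(p,0)$.

Choose a small ball $U$ around $p$, with closure inside the open polydisc and the domain of $\Phi$. Choose polynomials $u_1,\dots,u_\ell$ that form a basis of $\mathcal O_p/J$. For $C$ in a fixed neighborhood of $0$, they form a basis for the functions on $Z_C\subset U$. Every holomorphic $h$ on $U$ then has an expansion
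$$h=\sum_ja_j(h,C)\,u_j\quad\text{on }Z_C,$$
with $a_j$ linear in $h$ and holomorphic in $C$. In particular, $L_p(h)=\sum_ja_j(h,0)L_p(u_j)$.

Because $\mathcal Z$ is reduced, the discriminant of the family is not identically zero. Choose $C_0$ at which its lowest homogeneous part is nonzero. Then there are $c,s_0>0$ such that $Z_C$ consists of $\ell$ simple points whenever
$$\|C-sC_0\|<c|s|,\qquad0<|s|\le s_0.\tag{3}$$
Moreover,
$$|a_j(h,sC_0)|=O\bigl(\sup\nolimits_U|h|\bigr)\qquad\text{uniformly for }|s|\le s_0.\tag{4}$$
On the circle $|s|=s_0$, this follows from interpolation at distinct points and compactness. Inside the circle, it follows from the maximum principle.

**The weights.** Fix $s\ne0$ and $z_0\in Z_{sC_0}$, and write $X(z)=\Phi(z)+sC_0$. After constant unitary changes of rows and columns, $X(z_0)$ is diagonal, with entries $\sigma_1\ge\dots\ge\sigma_{r-1}\ge\sigma_r=0$.

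Each of $\sigma_1,\dots,\sigma_{r-1}$ is at least $c|s|$. Otherwise, some $C$ satisfying (3) would give rank at most $r-2$ at $z_0$. All maximal minors would then vanish to order two there, and $z_0$ would not be a simple point.

Write the last column of $X(z)$ as $A(z)(z-z_0)$. Here $A$ is a holomorphic $\nu\times m$ matrix, obtained by integrating the derivative along segments, so it is bounded on $U$ independently of $s$ and $z_0$. Let $A'$ consist of the last $m$ rows of $A(z_0)$.

Over the ball (3), the point $z_0$ extends to a holomorphic branch $z(C)\in U$. By Cauchy's estimate, its derivative at the center is $O(1/|s|)$. Along the branch near the center, the Schur complement of the leading $(r-1)\times(r-1)$ block vanishes. Differentiating at the center gives
$$A'\,dz+dC'=0,$$
where $dC'$ consists of the last $m$ entries of the last column of $dC$. These entries are arbitrary, so $A'$ is invertible and $\|A'^{-1}\|=O(1/|s|)$.

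Let $f_{z_0}(z)$ be the determinant of the $\nu\times\nu$ matrix formed by the first $r-1$ columns of $X(z)$ and the columns of $A(z)$. It is uniformly bounded on $U$. At any other point of $Z_{sC_0}$, a dependency among the columns of $X(z)$ gives a dependency among these columns, so $f_{z_0}$ vanishes there. At $z_0$,
$$|f_{z_0}(z_0)|=\sigma_1\cdots\sigma_{r-1}\,|\det A'|=\Omega(|s|^{\nu}).$$
Thus
$$a_j(h,sC_0)=\sum_{z_0\in Z_{sC_0}}\frac{a_j(f_{z_0},sC_0)}{f_{z_0}(z_0)}\,h(z_0),$$
and by (4) the coefficients are $O(|s|^{-\nu})$.

**Averaging.** Every monomial $h$ is bounded by 1 on $U$. Averaging over the $n$th roots of unity removes the terms $s,\dots,s^{n-1}$ of a Taylor series. So (4) gives
$$\frac1n\sum_{\zeta^n=1}\sum_ja_j(h,\zeta sC_0)\,L_p(u_j)=L_p(h)+O(|s|^n),$$
uniformly over monomials. The left side is a simulation with $n\ell$ states and size $O(|s|^{-\nu})$. Take $|s|$ to be a small constant times $\epsilon^{1/n}$. ∎

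## B Proof of Proposition 6

We bound the colength by the order of vanishing of a Sylvester determinant, and bound that order using the determinant's symmetry. The link between multiplicities and stability goes back to Mumford (1977), and the convexity argument in the next lemma is that of Kempf and Ness (1979).

Let $k=qr$, and let $V$ be the space of polynomials in $y$ of degree at most $k$. For $g_0,\dots,g_r\in V$, let $R(g_0,\dots,g_r)$ be the determinant of the map
$$(h_0,\dots,h_r)\mapsto\sum_ih_ig_i,\qquad\deg h_i<q,\tag{5}$$
into polynomials of degree less than $k+q$. Both spaces have dimension $q(r+1)=k+q$, so $R$ is homogeneous of degree $k+q$. It is nonzero, as the choice $g_i=y^{iq}$ shows. For $T\in\mathrm{GL}(V)$, write $R\circ T$ for the result of applying $T$ to every argument.

**Lemma 8.** *There is a norm on the forms of degree $k+q$ on $V^{r+1}$ such that, for all $T\in\mathrm{GL}(V)$,*
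$$\|R\circ T\|\ge|\det T|^{(k+q)/(k+1)}\,\|R\|.$$

*Proof.* View $V$ as the binary forms of degree $k$, an irreducible representation of $\mathrm{SU}(2)$. Multiplication of forms is equivariant, so $R$ is invariant. Give $V$ an invariant Hermitian product, and give the forms on $V^{r+1}$ a $\mathrm U(V)$-invariant one.

For $X\in\mathrm{End}(V)$, let $\partial_Xf$ be the derivative of $f\circ e^{\tau X}$ at $\tau=0$. The linear functional $X\mapsto\langle\partial_XR,R\rangle/\|R\|^2$ is invariant under conjugation by $\mathrm{SU}(2)$. By Schur's lemma, it is a multiple of the trace. Evaluating at the identity shows that the multiple is $(k+q)/(k+1)$.

Write $T=e^XQ$ with $X$ Hermitian and $Q$ unitary. Then $\partial_X$ is Hermitian, and the spectral theorem and Jensen's inequality give
$$\|R\circ T\|=\|e^{\partial_X}R\|\ge\exp\Bigl(\frac{k+q}{k+1}\operatorname{tr}X\Bigr)\|R\|.$$
Since $|\det T|=e^{\operatorname{tr}X}$, this is the claim. ∎

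*Proof of Proposition 6(a).* After a linear change of coordinates, Weierstrass preparation shows that $I$ contains a Weierstrass polynomial in $y$ of degree at most $k$. So $V\otimes\mathbb C\{x\}$ surjects onto $\mathbb C\{x,y\}/I$. The kernel is a free submodule of colength $d$. Write it as the image of a $(k+1)\times(k+1)$ matrix $T(x)$. Then $\det T(x)$ has order $d$, and $T(0)\ne0$ because the kernel contains a monic polynomial.

Apply Lemma 8 to $T(x)$ and let $x\to0$. Some coefficient of $R\circ T(x)$ must have order at most $d(k+q)/(k+1)$. Choose general $u_0,\dots,u_r\in V$, and put $g_i=T(x)u_i\in I$. Then
$$\operatorname{ord}_xR(g_0,\dots,g_r)\le\frac{k+q}{k+1}\,d,\qquad g_0(0,y)\not\equiv0.$$

Let $J=(g_0,\dots,g_r)$. By Weierstrass division by $g_0$, the quotient $\mathbb C\{x,y\}/J$ is generated over $\mathbb C\{x\}$ by $1,\dots,y^{k-1}$. So it is a quotient of the cokernel of (5) over $\mathbb C\{x\}$, whose dimension is $\operatorname{ord}_xR$. Subtracting $d$ gives $\dim I/J\le d(q-1)/(k+1)$. ∎

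*Proof of Proposition 6(b).* Monotonicity is immediate, and $\Delta_1(I)$ is finite by (a).

Fix $n>\Delta_1(I)$. The dimension of $I/(J+\mathfrak m^nI)$ is the corank of a matrix that depends linearly on the generators of $J$, taken in $I/\mathfrak m^nI$. So it is minimal for general generators. When it is less than $n$, Nakayama's lemma gives $\mathfrak m^nI\subset J$. Thus general elements attain $\Delta_r(I)$.

For $r\ge2$, take general $g_0,\dots,g_{r+1}$, and put $J=(g_0,\dots,g_{r-1})$, $J'=J+(g_r)$, and $J''=J+(g_{r+1})$. Since $J''/J$ surjects onto $(J'+J'')/J'$,
$$\Delta_{r-1}(I)-\Delta_r(I)\ge\Delta_r(I)-\Delta_{r+1}(I).\qquad∎$$

## C Proof of Proposition 7

We first discard redundant states. We then show that small weights force the ideal of the remaining points to have few generators modulo $t^e$, while a small number of states forces it to have many.

Let $g>\gamma_M(d+\Delta)$ be rational; if there is no such $g$, there is nothing to prove. Take $b$, $e$ and $Z$ from Lemma 1, and put $s=b+e$. By (1),
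$$v(h(p))\ge s\text{ for all }p\in Z\quad\Longrightarrow\quad h\in IP+t^eP.\tag{6}$$

**Discarding states.** Select points by Gaussian elimination with complete pivoting. Given $p_1,\dots,p_{i-1}$, consider all $h\in P$ that vanish at these points and all $p\in Z$. Choose a pair $(h_i,p_i)$ that minimizes $s_i=v(h_i(p_i))$. If the minimum is at least $s$, stop without selecting a point.

Let $p_1,\dots,p_n$ be the selected points, so $n\le d+\Delta$, and let $J\subset P$ be their vanishing ideal. The stopping rule and (6) give
$$J\subset IP+t^eP.\tag{7}$$

The vectors $t^{-s_i}(h_i(p_l))_{l\le n}$ lie in $D^n$, and they form a triangular matrix with units on the diagonal. So they are a basis of $D^n$. Since every $s_i<s$, there are $f_1,\dots,f_n\in P$ such that
$$f_i(p_i)=t^s,\qquad f_i(p_l)=0\quad(l\ne i).$$
In particular, $P/J\subset D^n$ is free of rank $n$.

Let $\bar J$ and $\bar I$ be the images of $J$ and $IP$ in $P/t^eP$. Then $\bar J\cong J/t^eJ$, and $\bar I\cong I^{\oplus e}$ as an $S$-module. By (7), $\bar J\subset\bar I$, and
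$$\dim_{\mathbb C}\bar I/\bar J=(n-d)e\le\Delta e.\tag{8}$$

**Few generators.** The next step is a form of the Bauer–Fike (1960) argument. Let $\xi_i$ be the first coordinate of $p_i$. Choose $z=(\alpha t^e,0)$, with $\alpha\in\mathbb C$ general, so that $v(\alpha t^e-\xi_i)\le e$ for all $i$. We claim that
$$\min_{h\in J}v(h(z))\le s+e.\tag{9}$$
Suppose not. Since $(x-\xi_i)f_i\in J$, we get $v(f_i(z))>s$ for every $i$. But then $t^s-\sum_if_i$, which also lies in $J$, has order exactly $s$ at $z$. This is a contradiction.

Now localize $P$ at $(t,x,y)$, which contains $J$ by (7). This gives a regular local ring of dimension three. Its quotient by $J$ has dimension one and has $t$ as a nonzerodivisor, so it is Cohen–Macaulay. By the Hilbert–Burch theorem, $J$ is locally presented by an $(r+1)\times r$ matrix $\Phi$, for some $r$, whose maximal minors generate $J$.

By (9) and the Smith normal form, the cokernel of $\Phi(z)$ is the direct sum of $D$ and a module of length at most $s+e$. Since $z\equiv0\pmod{t^e}$, reducing this cokernel modulo $t^e$ gives $\bar J/\mathfrak m\bar J$. Therefore
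$$\dim_{\mathbb C}\bar J/\mathfrak m\bar J\le e+(s+e)=b+3e.\tag{10}$$

**Many generators.** There are $i+1$ monomials of degree $i$, so $\mathfrak m^i\bar J/\mathfrak m^{i+1}\bar J$ is a quotient of $i+1$ copies of $\bar J/\mathfrak m\bar J$. Summing over $i<j$ and using (8) and (10),
$$\begin{aligned}
e\dim(I/\mathfrak m^jI)&=\dim\bar I/\mathfrak m^j\bar I\\
&\le\dim\bar I/\bar J+\dim\bar J/\mathfrak m^j\bar J\\
&\le\Delta e+\binom{j+1}2(b+3e).
\end{aligned}$$
Divide by $e\binom{j+1}2$, and let $g=b/e$ decrease to $\gamma_M(d+\Delta)$. ∎
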